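# Optimal Strategyproof Facility Location on Trees from Random Asymmetric Tree-Distance Losses

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Strategyproof facility location is the problem of choosing a point from locations reported by agents, in such a way that no agent gains by lying. For the least squares cost on trees, Feldman and Wilf [3] placed the best randomized approximation ratio between 1.5 and 1.83 and left the gap open. We show that the answer is exactly 3/2 on every tree. Our mechanism can be described using the Bayes optimal classifier for asymmetric tree-distance loss of Mekala et al. [4], with the amount of asymmetry drawn uniformly at random. We also show that, for every $1<p<\infty$, this construction beats all deterministic mechanisms for the $L_p$ cost, by a margin independent of the tree and of the number of agents.

## 2 Introduction

A planner has to place one facility on a tree network. Each agent reports a location and wants the facility close to its true location. The planner cannot use payments, and so has to give up some quality in order to obtain truthful reports [5]. For the sum of distances nothing is lost, since a median is both optimal and strategyproof. For the maximum distance on trees, randomized mechanisms cannot asymptotically beat the trivial ratio 2 [1]. The costs in between are less well understood.

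Feldman and Wilf [3] studied the sum of squared distances. They proved that the best deterministic ratio is 2, that the best randomized ratio on the line is 1.5, and that 1.83 is achievable on trees. Feigenbaum, Sethuraman and Ye [2] studied the $L_p$ norm of the distances on the line, where the median attains the best deterministic ratio $2^{1-1/p}$. For integers $p>2$, they proved that a large class of randomized mechanisms does no better as the number of agents grows. Whether some other randomized mechanism does better was left open. We know of no later resolution of either question.

Our tool has a counterpart in hierarchical classification. Ramaswamy et al. [6] showed that the Bayes optimal label for tree-distance loss is found by descending into subtrees of probability at least 1/2. Mekala et al. [4] showed that unequal upward and downward costs replace 1/2 by a threshold determined by the ratio of those costs. We treat this ratio as a design parameter and randomize it. The contributions are:

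- We give a linear time strategyproof mechanism with ratio 3/2 for the least squares cost on any tree. No tree with at least one edge admits a smaller ratio.
- For the sum of $p$-th powers, the same mechanism has ratio at most $\frac78\,2^{p-1}$ for all $p\ge2$ simultaneously. The deterministic optimum is $2^{p-1}$.
- For $1<p<2$, a narrower range of asymmetry gives ratio at most $\left(1-\frac{p-1}{100}\right)2^{p-1}$.

The closest earlier construction is the 1.83 mechanism of [3]. In our language it uses a random agent as the root and the fixed asymmetry 2. We take three ideas from it: the random root, the confinement of the outcomes to a path, and the equal mixture of a distribution with its barycenter. The uniformly distributed asymmetry and the approximation analysis are new.

## 3 Conventions and Notations

Let $T$ be a finite tree with positive edge lengths and path metric $d$. Agents and the facility may lie anywhere on its edges. The agents report $x_1,\dots,x_n$, and we subdivide edges so that these points are vertices. We define the following:

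$[x,y]$ = Path from $x$ to $y$

$X$ = Location of a uniformly random agent

$S(A)=\Pr[X\in A]$

$C_p(y)=\mathbb E\,d(X,y)^p$

$\mathrm{OPT}_p=\min_{y\in T}C_p(y)$

$t_+=\max(t,0)$

$\mathbb E[V;A]$ = Expectation of $V$ times the indicator of the event $A$

A *branch* at $y$ is a component of $T\setminus\{y\}$. A *cut point* is a point that is not a vertex, and its two branches are its *sides*. Integrals over cut points are with respect to length. Given a path, the *projection* $\pi(x)$ is its point nearest to $x$, and the *height* of $x$ is $d(x,\pi(x))$.

A mechanism maps the reports to a random facility $F$, drawn independently of $X$. It is *strategyproof* if no agent can reduce its expected distance to $F$ by changing its report, whatever the others report. It has *ratio* $\rho$ for $C_p$ if $\mathbb E\,C_p(F)\le\rho\,\mathrm{OPT}_p$ for all $n$ and all reports.

> **Note:** By Jensen's inequality, ratio $\rho$ for $C_p$ gives ratio at most $\rho^{1/p}$ for the expected $L_p$ norm of the distances, which is the objective in [2].

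## 4 Bayes optimal classification over a random asymmetric loss

Fix a root $r$ and an *asymmetry* $\lambda>1$. Let $l_{r,\lambda}(x,y)$ be the cost of walking from $x$ to $y$, when a unit of length costs $\lambda$ going away from $r$ and costs 1 going towards $r$. Put $\tau=\lambda/(1+\lambda)$. We assume that $n\tau$ is not an integer, which excludes only finitely many $\lambda$.

The first theorem is the constant-threshold case of Theorem 6.3 of [4]. We include a proof for continuous trees.

**Theorem 4.1.** *The risk $\mathbb E\,l_{r,\lambda}(X,y)$ has a unique minimizer $Q(r,\lambda)$. It is a vertex, and the following hold:*

*(a) If $A_e$ is the side of a cut point $e$ that does not contain $r$, then $Q(r,\lambda)\in A_e$ exactly when $S(A_e)>\tau$.*

*(b) Every branch at $Q(r,\lambda)$ has mass less than $\tau$.*

*Proof.* Moving the prediction away from $r$ through $e$ changes the risk at rate $\lambda(1-S(A_e))-S(A_e)$. So the risk at $y$ minus the risk at $r$ is
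$$(1+\lambda)\int_{[r,y]}\big(\tau-S(A_e)\big)\,de .$$
Since $\tau>1/2$, any two sides $A_e$ of mass above $\tau$ intersect, and hence are nested. The corresponding cut points therefore fill a path from $r$ to a vertex $Q$, with $Q=r$ if there are none. The integrand is negative on this path and positive elsewhere. This proves uniqueness and (a).

By (a), a branch at $Q$ that does not contain $r$ has mass below $\tau$. A branch that contains $r$ has mass below $1-\tau$. ∎

Now fix $\Lambda\in(1,2]$ and put
$$\alpha=\frac1{1+\Lambda}\in\Big[\frac13,\frac12\Big),\qquad g(s)=\min\Big\{1,\frac{(s-\alpha)_+}{1-2\alpha}\Big\}.$$
Let $r$ be the location of a uniformly random agent, and let $\lambda$ be independent and uniform on $[1,\Lambda]$. Write $Y=Q(r,\lambda)$, and let $\nu$ be the law of $Y$.

**Theorem 4.2.** *Every branch $A$ satisfies $\nu(A)=g(S(A))$. Consequently:*

*(a) The law $\nu$ does not depend on the edge lengths.*

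*(b) On any path, the law of $\pi(Y)$ is obtained from that of $\pi(X)$ by deleting mass $\alpha$ from each end and renormalizing.*

*Proof.* Both $S$ and $\nu$ are supported on vertices, so we may take $A$ to be a side of a cut point. Let $s=S(A)$. Since $g(s)+g(1-s)=1$, we may assume $s\le1/2$.

By Theorem 4.1, $Y\in A$ exactly when $r\in A$ and $1-s<\tau$. If $s\le\alpha$, this has probability zero. Otherwise its probability is
$$s\cdot\Pr\Big[\lambda>\frac{1-s}{s}\Big]=s\cdot\frac{1/\alpha-1/s}{1/\alpha-2}=\frac{s-\alpha}{1-2\alpha}.$$
The masses of branches determine $\nu$, which gives (a). For a cut point $t$ inside a path, $\{\pi<t\}$ is a side of $t$. Hence $\Pr[\pi(Y)<t]=g(\Pr[\pi(X)<t])$, which gives (b). ∎

**Theorem 4.3.** *The smallest subtree containing the support of $\nu$ is a path, possibly a single point. We call it the* core *and identify it with $[0,\ell]$. The following hold:*

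*(a) Every branch disjoint from the core has mass at most $\alpha$.*

*(b) The projection of $X$ to the core has law $\alpha\delta_0+\alpha\delta_\ell+(1-2\alpha)\nu$.*

*Proof.* A branch $A$ has $\nu(A)>0$ exactly when $S(A)>\alpha$. This proves (a). Since $\alpha\ge1/3$, no point has three such branches, so the subtree is a path. Both ends of this path have positive $\nu$-mass. The mass deleted in Theorem 4.2(b) must therefore lie at the ends, which proves (b). ∎

## 5 Strategyproof mechanism for a given tree

Let $z$ be the point of the core with coordinate $\mathbb EY$. The mechanism $M_\Lambda$ returns $Y$ or $z$, each with probability 1/2.

### 5.1 Algorithm

**Data:** The tree $T$, the reports, and $\Lambda$.
**Result:** The facility $F$.

1. Root $T$ anywhere. For each vertex $v$, compute the fraction $S_v$ of reports in its subtree.
2. Set $\nu(v)=g(S_v)-\sum_{v'\text{ child of }v}g(S_{v'})$.
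3. Find the path spanned by the support of $\nu$, and the mean $z$ of $\nu$ along it.
4. With probability 1/2 return $z$. Otherwise return a sample from $\nu$.

Step 2 is correct by Theorem 4.2. On a line, $M_2$ discards the leftmost and rightmost thirds of the reports. It then returns either the mean of the middle third or a random member of it.

### 5.2 Time complexity analysis

Each step needs a constant number of traversals. With the reports given as vertices of a tree on $N$ vertices, the algorithm uses $\mathcal O(N+n)$ arithmetic operations.

### 5.3 Strategyproofness

The next proof follows the "boomerang" argument of [3]. The bound on the movement of $z$ is a case of the contraction property of barycenters [7], which we prove directly.

**Theorem 5.1.** *$M_\Lambda$ is strategyproof.*

*Proof.* Suppose an agent at $x$ reports $x'$. Primes denote the resulting objects. Let $A_e$ be the side of $e$ that does not contain $x$. The false report cannot decrease $S(A_e)$, so $\nu'(A_e)\ge\nu(A_e)$. Put
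$$\Delta=\int_T\big(\nu'(A_e)-\nu(A_e)\big)\,de .$$
Let $\phi$ be continuous and piecewise affine, with slope $\dot\phi$ in the direction away from $x$. Then
$$\mathbb E\phi(Y')-\mathbb E\phi(Y)=\int_T\dot\phi(e)\big(\nu'(A_e)-\nu(A_e)\big)\,de. \tag{1}$$
This equals $\Delta$ for $\phi=d(x,\cdot)$, and it is at most $\Delta$ whenever $\phi$ is 1-Lipschitz.

We claim that $D=d(z,z')\le\Delta$. Assume $D>0$. A branch $B$ at $z$ meets the core on at most one side of $z$. Since $z$ is the mean,
$$\mathbb E[d(z,Y);Y\in B]\le\mathbb E[d(z,Y);Y\notin B]. \tag{2}$$
Project onto $[z,z']$, identified with $[0,D]$, and define the 1-Lipschitz function
$$\phi(y)=\begin{cases}-d(y,z)&\text{if }\pi(y)=0,\\ \pi(y)&\text{if }0<\pi(y)<D,\\ D+d(y,z')&\text{if }\pi(y)=D.\end{cases}$$
On the branch at $z$ containing $z'$ we have $\phi\le d(z,\cdot)$. Elsewhere $\phi=-d(z,\cdot)$. So (2) gives $\mathbb E\phi(Y)\le0$. The same argument for $D-\phi$ at $z'$ gives $\mathbb E\phi(Y')\ge D$. The claim now follows from (1).

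The agent's expected distance changes by
$$\tfrac12\Delta+\tfrac12\big(d(x,z')-d(x,z)\big)\ge\tfrac12(\Delta-D)\ge0 .$$
∎

## 6 Sufficiency of ratio 3/2 for the least squares cost

In this section $\Lambda=2$, so $\alpha=1/3$. The difficulty on a tree is that agents can sit at arbitrary heights above the core. The first inequality bounds the harm these heights can do.

**Theorem 6.1.** *Let $Y$ take values in $[0,1]$ and have mean $m$. Let $c\in[m,1]$, and put*
$$\kappa=3c-1-m,\qquad G(t)=\big(|t-m|+\mathbb E|t-Y|-3|t-c|\big)_+ .$$
*Then*
$$G(0)^2+G(1)^2+\mathbb E\,G(Y)^2\le\kappa^2+2\,\mathbb E[Y(1-Y)].$$

*Proof.* For $t\in[0,1]$ let $u(t)=\mathbb E\min(t,Y)$. Then $u(t)\ge tm$, and
$$G(t)=\big(2\max(t,m)-2u(t)-3|t-c|\big)_+ .$$
In particular $G(0)=0$ and $G(1)=(\kappa-m)_+$. Let
$$W=\{t\in[0,1]:G(t)^2>2t(1-t)\}.$$

**Case 1: $t<m$.** Using $u(t)\ge tm$ and $c\ge m$,
$$2m-2u(t)-3(c-t)\le2t(1-t)-(m-t)(1+2t).$$
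Thus $G(t)\le2t(1-t)\le1$, and so $t\notin W$.

**Case 2: $t\ge m$ and $t\in W$.** Write $G=G(t)$ and $u=u(t)$. Since $G>0$,
$$2t-G=2u+3|t-c|\ge2u. \tag{3}$$
Hence $4t^2\ge G^2>2t(1-t)$, which gives $t>1/3$. Then $G^2>2t(1-t)\ge(1-t)^2$, so $G>1-t$. Using $c\ge t-|t-c|$ and then (3),
$$\begin{aligned}
G^2-2t(1-t)-2\kappa t&=G^2+2t^2-6ct+2mt\\
&\le G^2-4t^2+6t|t-c|+2mt\\
&=-G(2t-G)-4tu+2mt\\
&\le-2u(1-t)-4tu+2mt\\
&\le-2tu .
\end{aligned}$$

To combine the cases, let $\beta=\mathbb E[Y;Y\in W]\le m$, and let $\tilde Y$ be an independent copy of $Y$. By symmetry,
$$2\,\mathbb E[Yu(Y);Y\in W]\ge2\,\mathbb E[Y\tilde Y;\ Y,\tilde Y\in W,\ \tilde Y\le Y]\ge\beta^2 .$$
Outside $W$ we have $G(t)^2-2t(1-t)\le0$. Therefore
$$\mathbb E\big[G(Y)^2-2Y(1-Y)\big]\le2\kappa\beta-\beta^2=\kappa^2-(\kappa-\beta)^2\le\kappa^2-(\kappa-m)_+^2 .$$
The right side is $\kappa^2-G(0)^2-G(1)^2$. ∎

**Theorem 6.2.** *Let $F$ be the output of $M_2$, and let $\Pi$ be the projection of $X$ to the core. Let $H$ be any nonnegative function of $X$. For every point $c$ of the core,*
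$$\mathbb E\big(H+|\Pi-F|\big)^2\le\tfrac32\,\mathbb E\big(H+|\Pi-c|\big)^2 .$$

*Proof.* The statement is immediate if the core is a point. Otherwise scale the core to $[0,1]$, and reflect it if necessary so that $c\ge m=\mathbb EY$.

Since $2\,\mathbb E|t-F|=|t-m|+\mathbb E|t-Y|$, every $t\in[0,1]$ and $h\ge0$ satisfy
$$\begin{aligned}
\mathbb E(h+|t-F|)^2-\tfrac32(h+|t-c|)^2&\le\mathbb E(t-F)^2-\tfrac32(t-c)^2+hG(t)-\tfrac12h^2\\
&\le\mathbb E(t-F)^2-\tfrac32(t-c)^2+\tfrac12G(t)^2 .
\end{aligned}\tag{4}$$
Let $q=\mathbb EY^2$. By Theorem 4.3(b) and the definition of $F$,
$$\mathbb E\Pi=\frac{1+m}3,\qquad\mathbb E\Pi^2=\frac{1+q}3,\qquad\mathbb EF=m,\qquad\mathbb EF^2=\frac{q+m^2}2 .$$
As $\Pi$ and $F$ are independent, expanding the squares gives
$$\mathbb E(\Pi-F)^2-\tfrac32\,\mathbb E(\Pi-c)^2=-\tfrac16\big(\kappa^2+2(m-q)\big).$$
Theorem 4.3(b) also gives
$$\tfrac12\,\mathbb E\,G(\Pi)^2=\tfrac16\big(G(0)^2+G(1)^2+\mathbb E\,G(Y)^2\big).$$
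By Theorem 6.1, the sum of these two quantities is at most zero. Averaging (4) over $(t,h)=(\Pi,H)$ finishes the proof. ∎

**Theorem 6.3.** *On every tree, $M_2$ has ratio $3/2$ for $C_2$.*

*Proof.* Let $o\in T$, and let $H$ be the height of $X$ above the core. Then $d(X,y)=H+|\Pi-y|$ for every $y$ in the core.

**Case 1: $o$ lies in the core.** Theorem 6.2 gives $\mathbb E\,C_2(F)\le\frac32C_2(o)$.

**Case 2: $o$ lies outside the core.** Let $c$ be its projection and $\eta$ its height. Let $B$ be the branch at $c$ containing $o$. By Theorem 4.3(a), $S(B)\le1/3$. Put
$$a=\mathbb E[d(X,c);X\notin B],\qquad b=\mathbb E[H;X\in B].$$
Outside $B$ we have $d(X,o)=d(X,c)+\eta$. Inside $B$ we have $d(X,c)=H$ and $d(X,o)\ge|H-\eta|$. Therefore
$$C_2(o)\ge C_2(c)+\eta^2-2\eta(b-a)\ge C_2(c)-(b-a)_+^2. \tag{5}$$
If $b\le a$, Case 1 applied to $c$ finishes the proof. So assume $b>a$.

We need two estimates. By the Cauchy–Schwarz inequality,
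$$\mathbb E[H^2;X\in B]\ge3b^2. \tag{6}$$
Since $\Pi=c$ on $B$, Theorem 4.3(b) and Jensen's inequality give
$$a\ge\mathbb E|\Pi-c|=\tfrac13\big(\ell+\mathbb E|Y-c|\big)\ge\tfrac23\,\mathbb E|Y-c|\ge\tfrac23\,\mathbb E|F-c|. \tag{7}$$

Let $\Gamma(\theta)$ be the right side minus the left side in Theorem 6.2, after the heights in $B$ are multiplied by $\theta\ge0$. Then $\Gamma(\theta)\ge0$. For $\theta=a/b$, (6) and (7) give
$$\begin{aligned}
\Gamma(1)-\Gamma(\theta)&=\tfrac12(1-\theta^2)\,\mathbb E[H^2;X\in B]-2(1-\theta)\,b\,\mathbb E|F-c|\\
&\ge\tfrac32(b^2-a^2)-3a(b-a)\\
&=\tfrac32(b-a)^2 .
\end{aligned}$$
Thus $\frac32C_2(c)-\mathbb E\,C_2(F)=\Gamma(1)\ge\frac32(b-a)^2$. Together with (5), this gives $\mathbb E\,C_2(F)\le\frac32C_2(o)$. ∎

> **Note:** The fixed asymmetry $\lambda=2$ does not achieve 3/2. Take a star with legs of lengths $1,1,\frac12$. Place slightly more than a third of the agents at each distant leaf and the rest at the near leaf. In the limit, the facility is at each distant leaf with probability $1/6$ and otherwise at the center. The ratio is $43/27>3/2$.

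## 7 Necessity of the ratio in Theorem 6.3

On the real line, the case $p=2$ of the following bound is due to [3], and [2] has a two-agent analogue for the $L_p$ norm. We give a proof that works inside a single edge, so that it applies to every tree.

**Theorem 7.1.** *Let $T$ have at least one edge, let $n$ be even, and let $p>1$. Every strategyproof mechanism for $n$ agents has ratio at least $(1+2^{p-1})/2$ for $C_p$.*

*Proof.* Let the ratio be $\rho<\infty$. After scaling, identify a segment inside an edge with $[-1,2]$. Give every point of $T$ its signed distance from 0 as a coordinate. This preserves all distances to points of the segment.

Let $F(a,b)$ be the coordinate of the facility when half of the agents report $a$ and half report $b$. Neither half gains by a joint false report. To see this, change their reports one at a time and apply strategyproofness at each step.

Fix a rational $t\in(0,1/2)$ and a positive integer $J$. Let $\ell_j=(1-t)^j/J$ for $0\le j\le J$, and let $N$ be a common denominator of these numbers. Draw $a$ uniformly from $\{0,1/N,\dots,1-1/N\}$, and put
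$$V_j=\frac{F(a,a+\ell_j)-a}{\ell_j},\qquad Z_j=|2V_j-1| .$$
The cost divided by the optimum is $R(Z_j)$, where
$$R(Z)=\tfrac12\big((1+Z)^p+|1-Z|^p\big)\ge\max(1,Z).$$
Hence
$$\sigma_j:=\mathbb E\big(|V_j|+|1-V_j|\big)=\mathbb E\max(1,Z_j)\in[1,\rho].$$
The same bound holds for each fixed value of $a$. Choose $j<J$ with $\sigma_{j+1}\ge\sigma_j-\rho/J$.

At the profile $(a,a+\ell_{j+1})$, the right half could report $a+\ell_j$, and the left half could report $a-t\ell_j$. Therefore
$$(1-t)\,\mathbb E|1-V_{j+1}|\le\mathbb E|1-t-V_j|,\qquad(1-t)\,\mathbb E|V_{j+1}|\le\mathbb E|t-V_j|+t\rho/J .$$
The last term accounts for shifting the grid by $t\ell_j$. This replaces at most a fraction $t/J$ of its points, and each new point contributes at most $\rho$. Adding the two inequalities and using the choice of $j$ gives
$$\mathbb E\psi(Z_j)\ge-\frac{\rho}{tJ},\qquad\text{where }\ \psi(Z)=\frac{\max(1-2t,Z)-(1-t)\max(1,Z)}t .$$

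The function $R$ is increasing, so $k=R(1-2t)$ lies in $[1,2^{p-1}]$. We claim that
$$R(Z)\ge1+\tfrac12(k-1)\big(1+\psi(Z)\big).$$

- For $Z\le1-2t$, we have $\psi=-1$ and $R\ge1$.
- For $1-2t\le Z\le1$, we have $\psi\le1$ and $R\ge k$.
- For $Z\ge1$, we have $\psi=Z$ and $R\ge\frac12(1+Z)^p\ge\frac k2(1+Z)$.

This proves the claim. Taking expectations,
$$\rho\ge1+\tfrac12(k-1)\Big(1-\frac\rho{tJ}\Big).$$
Let $J\to\infty$ and then $t\to0$, so that $k\to2^{p-1}$. ∎

By Theorems 5.1, 6.3 and 7.1, the optimal ratio for the least squares cost is exactly $3/2$ on every tree with at least one edge.

## 8 Improving on the median for every exponent

Let $1<p<\infty$ and $\varepsilon=p-1$. In this section we take
$$\Lambda=2\ \text{ if }p\ge2,\qquad\Lambda=1+\varepsilon/5\ \text{ if }p<2 .$$
For $\lambda>0$ define $K_\lambda=(1+\lambda^{1/\varepsilon})^\varepsilon\ge1$. Hölder's inequality gives
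$$(a+b)^p\le K_\lambda\,(a^p+b^p/\lambda)\qquad(a,b\ge0). \tag{8}$$
From $1\le\cosh s\le e^{s^2/2}$, applied with $s=(\ln\lambda)/(2\varepsilon)$, we also have
$$2^\varepsilon\sqrt\lambda\le K_\lambda\le2^\varepsilon\exp\Big(\frac{\ln\lambda}2+\frac{(\ln\lambda)^2}{8\varepsilon}\Big). \tag{9}$$

### 8.1 Cost of the Bayes optimal classification

**Theorem 8.1.** *The following hold:*

*(a) $C_p(Q(r,\lambda))\le K_\lambda\,\mathrm{OPT}_p$ for every root $r$ and asymmetry $\lambda$.*

*(b) If $p\ge2$, then $\mathbb E\,C_p(Y)\le2^{p-1}\,\mathrm{OPT}_p$.*

*Proof.* Let $o$ be an optimal point.

(a) Write $Q=Q(r,\lambda)$ and assume $D=d(o,Q)>0$. Let $B$ be the branch at $Q$ containing $o$. Consider
$$d(x,Q)^p-K_\lambda\,d(x,o)^p .$$
For $x\in B$ this is at most $K_\lambda D^p/\lambda$, by (8). For $x\notin B$ it is at most $-K_\lambda D^p$, since $d(x,o)=d(x,Q)+D$. By Theorem 4.1(b), $S(B)\le\lambda/(1+\lambda)$. So its average over the agents is at most zero.

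(b) Root the tree at $o$, and rescale it so that a point at depth $s$ moves to depth $s^{p/2}$. Primes denote quantities in the new metric. Let $x,y$ have old depths $a,b$, and let their lowest common ancestor have old depth $c$. Then
$$d'(x,y)=(a^{p/2}-c^{p/2})+(b^{p/2}-c^{p/2})\ge(a-c)^{p/2}+(b-c)^{p/2}\ge2^{1-p/2}d(x,y)^{p/2}.$$
Hence $C_p\le2^{p-2}C_2'$ everywhere. Also $C_2'(o)=C_p(o)$.

By Theorem 4.2(a), the law of $Y$ is the same in both metrics. Theorem 6.3 in the new metric gives
$$\mathbb E\,C_2'(Y)\le3\,\mathrm{OPT}_2'-C_2'(z')\le2\,\mathrm{OPT}_2'\le2\,C_p(o).$$
Multiplying by $2^{p-2}$ proves (b). ∎

### 8.2 Cost of the mean

**Theorem 8.2.** $C_p(z)\le K_{1/\Lambda}\,\mathrm{OPT}_p$.

*Proof.* Write $K=K_{1/\Lambda}$. Let $o\ne z$, and scale so that $d(o,z)=1$.

The point $z$ divides the core into two halves, possibly of length zero. At least one half avoids the branch at $z$ containing $o$. Extend $[o,z]$ along this half, and project onto the resulting path, with coordinate 0 at $o$. On the chosen half, $\pi(Y)-1=d(z,Y)$. On the other half, $\pi(Y)-1\ge-d(z,Y)$. Hence $\mathbb E\pi(Y)\ge1$, that is,
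$$\mathbb E(1-\pi(Y))_+\le\mu:=\mathbb E(\pi(Y)-1)_+. \tag{10}$$

For an agent with projection $t$ and height $h$, put $v=|t-1|$ and
$$\Phi=(h+v)^p-K(h+t)^p+K .$$
It suffices to prove $\mathbb E\Phi\le K$. Since $v\le t+1$, (8) shows that every agent has
$$\Phi\le K\Lambda+K=K/\alpha. \tag{11}$$
Put $L=K\max(p,1/\alpha)$. Put $\gamma=Kp$ if $p\ge2$, and $\gamma=K-1$ if $p<2$. We claim that
$$\Phi\le L(1-t)_+-\gamma(t-1)_+. \tag{12}$$

**Case 1: $t\le1/2$.** Here $v-t=2v-1\in[0,1]$. By (8),
$$\Phi\le K\big(1+\Lambda(2v-1)\big)\le K(1+\Lambda)v\le Lv .$$

**Case 2: $1/2\le t\le1$.** Now $\Phi$ is nonincreasing in $h$, so
$$\Phi\le K\big(1+v^p-(1-v)^p\big).$$
For $p\le2$, the expression in parentheses is convex on $[0,1/2]$ and lies below its chord $2v$. For $p\ge2$, it is concave there and lies below its tangent $pv$. In both cases $\Phi\le Lv$.

**Case 3: $t\ge1$.** Again $\Phi$ is nonincreasing in $h$, so
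$$\Phi\le v^p-K\big((1+v)^p-1\big).$$
For $p\ge2$, use $(1+v)^p-1\ge pv+v^p$. For $p<2$, use $(1+v)^p-1\ge\max(v,v^p)$. In both cases $\Phi\le-\gamma v$. This proves (12).

Sort the agents by $t$, and divide them into bottom, middle and top parts of masses $\alpha$, $1-2\alpha$ and $\alpha$, splitting atoms if necessary. By Theorem 4.2(b), the projections in the middle part have the law of $\pi(Y)$. Every projection in the top part is at least $\max\pi(Y)\ge1+\mu$. Apply (11) to the bottom part, and (10) and (12) to the others. This gives
$$\mathbb E\Phi\le K+(1-2\alpha)(L-\gamma)\mu-\alpha\gamma\mu .$$
It remains to check that $(1-2\alpha)L\le(1-\alpha)\gamma$.

For $p\ge2$, this says $\max(p,3)\le2p$, which holds. For $p<2$, it says $\Lambda-1/\Lambda\le1-1/K$. The left side is at most $0.4\varepsilon$. By (9), $K\ge e^{0.59\varepsilon}$. By concavity, the right side is therefore at least $(1-e^{-0.59})\varepsilon>0.44\varepsilon$. ∎

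### 8.3 Ratio of the mechanism

**Theorem 8.3.** *On every tree, the ratio of $M_\Lambda$ for $C_p$ is at most*
$$\tfrac78\,2^{p-1}\quad\text{if }p\ge2,\qquad\Big(1-\frac{p-1}{100}\Big)2^{p-1}\quad\text{if }1<p<2 .$$

*Proof.* **Case 1: $p\ge2$.** Convexity of $s\mapsto s^\varepsilon$ gives $K_{1/2}\le\frac34\,2^\varepsilon$. By Theorems 8.1(b) and 8.2, the ratio is at most $\frac12\left(1+\frac34\right)2^\varepsilon$.

**Case 2: $p<2$.** By Theorems 8.1(a) and 8.2, the ratio is at most $\frac12\left(\mathbb EK_\lambda+K_{1/\Lambda}\right)$. Write $\lambda=1+\varepsilon U/5$, with $U$ uniform on $[0,1]$. Then $\ln\lambda\le\varepsilon U/5$, and $0.18\varepsilon\le\ln\Lambda\le0.2\varepsilon$. By (9), the ratio is at most $2^\varepsilon f(\varepsilon)$, where
$$f(\varepsilon)=\tfrac12\,\mathbb E\,e^{0.105\,\varepsilon U}+\tfrac12\,e^{-0.085\,\varepsilon}.$$
The function $f$ is convex, $f(0)=1$, and $f(1)<\frac12(1.055+0.919)<0.99$. Hence $f(\varepsilon)\le1-\varepsilon/100$ on $[0,1]$. ∎

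By the Note in Section 3, the ratio for the expected $L_p$ norm is strictly below $2^{1-1/p}$, by an amount depending only on $p$. The proofs involve only the subtree spanned by the finitely many points under consideration, so they also apply to the real line.

## 9 Results

Table 1 compares the ratios for $C_p$. Every upper bound is uniform in the number of agents.

| Exponent | Earlier upper bound | Upper bound here | Lower bound |
|---|---|---|---|
| $1<p<2$ | $2^{p-1}$, on the line [2] | $\left(1-\frac{p-1}{100}\right)2^{p-1}$ | $(1+2^{p-1})/2$ |
| $p=2$ | $1.83$, on trees [3] | $\mathbf{3/2}$ | $\mathbf{3/2}$ |
| $p>2$ | $2^{p-1}$, on the line [2] | $\frac78\,2^{p-1}$ | $(1+2^{p-1})/2$ |

*Table 1: Ratios of randomized strategyproof mechanisms. The last two columns hold on every tree with at least one edge.*

## 10 Conclusion

For randomized strategyproof facility location with the least squares cost, every tree has the same optimal ratio as the line, namely 3/2. The optimal mechanism draws the asymmetry of a tree-distance loss uniformly from $[1,2]$, and mixes the resulting Bayes optimal classification with its mean. The same construction shows that randomization helps for every finite exponent $p>1$. For $p\ne2$ we have not determined the exact ratio. Theorems 7.1 and 8.3 do determine the best possible improvement over $2^{p-1}$ up to an absolute constant factor.

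## 11 Future Improvements

The following questions remain:

- Is the lower bound $(1+2^{p-1})/2$ attained for every $p$, perhaps with a different distribution of the asymmetry?
- What is the exact ratio on trees for the expected $L_2$ norm? Theorem 6.3 gives the upper bound $\sqrt{3/2}$.
- Can thresholds that increase down the tree, as allowed in [4], improve the constants in Theorem 8.3?
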